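# Approximating the MLE of Gaussian tensor matching in polynomial time (Adversarial noise at constant correlation, Q&A)

Claude

*Autonomous unpublished manuscript*

## 1 Preliminary

**Correlated Gaussian observations.**

Fix an order $m\ge 2$ and a group $\Gamma$ of permutations of the $m$ modes. For $\omega,\omega'\in[n]^m$, write $\omega\sim\omega'$ if an element of $\Gamma$ rearranges one into the other. A random tensor is *$\Gamma$-i.i.d.* if its entries are constant on each class and i.i.d. across classes. The trivial group gives non-symmetric tensors, and the full group gives super-symmetric tensors.

Let $(\mathcal A,\mathcal B')$ be a $\Gamma$-i.i.d. array of pairs, let $\pi^*$ be an independent uniform permutation of $[n]$, and suppose that

$$(\mathcal A_\omega,\mathcal B'_\omega)\sim\mu_\rho:=\mathcal N\left(0,\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\right),\qquad \mathcal B_\omega=\mathcal B'_{\pi^*\circ\omega}.\tag{1}$$

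We write $\Pi_{ia}=\mathbb 1\{\pi(i)=a\}$, $(\mathcal A^\pi)_\omega=\mathcal A_{\pi\circ\omega}$ and $\operatorname{ov}(\pi,\pi')=\langle\Pi,\Pi'\rangle/n$. The operator norm is $\|\cdot\|$ and the entrywise product is $\odot$. Constants $c,C$ depend only on $m$. **All parameters other than $n$ are fixed**, and "with high probability" refers to $n\to\infty$.

**MLE.**

For non-symmetric observations, the MLE maximizes

$$\mathcal L(\pi,\mathcal A,\mathcal B)=\langle\mathcal A^\pi,\mathcal B\rangle .$$

Hu (2022), following Ganassali (2020), shows that it equals $\pi^*$ with high probability when $\rho^2\ge C\log n/n^{m-1}$. This leaves open how to compute the estimator, and what happens when the noise is not independent Gaussian.

We address both questions at constant correlation. When $\mathcal A$ is Gaussian, the maximization has a polynomial-time additive approximation scheme for **every** $\mathcal B$, even one chosen after seeing $\mathcal A$. The main step is to show that an additive form of Hu's edge disagreement estimate has a sum-of-squares certificate of constant degree.

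**Corrupted observations.**

An adversary sees $(\mathcal A,\mathcal B,\pi^*)$ and replaces some entries by arbitrary values, producing $(\bar{\mathcal A},\bar{\mathcal B})$.

- A *$\delta$-corruption* changes at most $\delta n^m$ entries in total.
- A *slice-wise $\delta$-corruption* changes at most $\delta n^{m-1}$ entries in each slice $\{\omega:\omega_s=i\}$ of each tensor.

Let $\tau=\mathrm{TV}(\mu_\rho,\mu_0)$. The event that both coordinates have the same sign shows that $\tau\ge\rho/4$.

**Sum-of-squares relaxation.**

Let $\mathcal F_d$ be the space of functions of $\pi$ that are polynomials of degree at most $d$ in $\Pi$. A *pseudo-expectation of level $d$* is a linear map $\tilde{\mathbb E}:\mathcal F_{2d}\to\mathbb R$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ for all $f\in\mathcal F_d$. Every distribution on permutations gives one.

The linear relations among monomials form the kernel of their Gram matrix under the uniform law, which is explicit. The set of pseudo-expectations is bounded, and the uniform law is strictly feasible. Hence the ellipsoid method optimizes over this set in time $n^{O(d)}$ (Grötschel et al., 1988). We omit its exponentially small numerical errors.

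We use four facts.

**(F1) Locality.** A nonnegative function of at most $d$ values of $\pi$ is a square in $\mathcal F_d$. So any $d$ values of $\pi$ have a true joint law under $\tilde{\mathbb E}$. The Cauchy–Schwarz inequality also holds on $\mathcal F_d$.

**(F2) Conditioning.** Let $\chi$ indicate an assignment of $s\le d$ values of $\pi$. If $\tilde{\mathbb E}\chi>0$, then $f\mapsto\tilde{\mathbb E}[\chi f]/\tilde{\mathbb E}\chi$ has level $d-s$, because $\chi f^2=(\chi f)^2$. If $\tilde{\mathbb E}\chi=0$, then $\tilde{\mathbb E}[\chi f]=0$ for all $f\in\mathcal F_d$.

**(F3) Composition.** If $\tilde{\mathbb E}_1$ and $\tilde{\mathbb E}_2$ have level $d$, so does $f\mapsto(\tilde{\mathbb E}_1\otimes\tilde{\mathbb E}_2)f(\pi_2\pi_1^{-1})$. Indeed, the matrix of $\pi_2\pi_1^{-1}$ is $\Pi_1^\top\Pi_2$. Thus $f\in\mathcal F_d$ becomes $\sum_s g_s(\pi_1)h_s(\pi_2)$ with $g_s,h_s\in\mathcal F_d$. Its square has value $\sum_{s,t}\tilde{\mathbb E}_1[g_sg_t]\,\tilde{\mathbb E}_2[h_sh_t]\ge0$.

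**(F4) Noncommutative Grothendieck inequality** (Pisier, 1978; Haagerup, 1985; real form in Naor et al., 2014). There is an absolute constant $K$ with the following property. Suppose that vectors $v_{ia}$ satisfy

$$\sum_a\langle v_{ia},v_{ja}\rangle=\mathbb 1\{i=j\},\qquad \sum_i\langle v_{ia},v_{ib}\rangle=\mathbb 1\{a=b\}.$$

Then, for every bilinear form $Q(X,Y)=\sum Q_{ia,jb}X_{ia}Y_{jb}$,

$$\Big|\sum Q_{ia,jb}\langle v_{ia},v_{jb}\rangle\Big|\le K\max_{O,O'\text{ orthogonal}}|Q(O,O')|.$$

Gram vectors of the matrix $\tilde{\mathbb E}[\Pi_{ia}\Pi_{jb}]$ satisfy the hypotheses. So the right side bounds $|\tilde{\mathbb E}Q(\Pi,\Pi)|$ at every level $d\ge1$.

## 2 Theorem

**Theorem 1** (Approximation of the MLE for an arbitrary second tensor). *Fix $\epsilon\in(0,1)$, and let $\mathcal A$ be $\Gamma$-i.i.d. standard Gaussian. There is a randomized algorithm with running time $n^{\mathrm{poly}(1/\epsilon)}$ for which the following holds with high probability over $\mathcal A$, simultaneously for all tensors $\mathcal B$. With probability at least $1-2^{-n}$, its output satisfies*

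$$\mathcal L(\hat\pi,\mathcal A,\mathcal B)\ge\max_\pi\mathcal L(\pi,\mathcal A,\mathcal B)-\epsilon\|\mathcal A\|_F\|\mathcal B\|_F .$$

An arbitrary $\mathcal B$ can be correlated with several unrelated relabelings of $\mathcal A$. The next theorem partially recovers all of them at once.

**Theorem 2** (Recovery from constant correlation alone). *Fix $\theta,\epsilon\in(0,1)$, and let $\mathcal A$ be as in Theorem 1. There is an algorithm with running time $n^{\mathrm{poly}(1/\epsilon)}$ for which the following holds with high probability over $\mathcal A$, simultaneously for all $\mathcal B\neq0$. It outputs a doubly stochastic matrix $P$ such that*

$$\langle P,\Pi\rangle\ge(\theta^2-\epsilon)n\quad\text{for every $\pi$ with }\ \mathcal L(\pi,\mathcal A,\mathcal B)\ge\theta\|\mathcal A\|_F\|\mathcal B\|_F .$$

**Theorem 3** (Phase transition when both tensors are corrupted). *Consider model (1) with fixed, known $\rho\in(0,1)$ and $\delta\ge0$, and fix $\epsilon>0$. The exponents of the polynomial running times below depend on $m,\rho,\delta,\epsilon$.*

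*(a) Detection. Consider testing model (1) against $\rho=0$, with a $\delta$-corruption allowed under both hypotheses. If $\delta<\tau/2$, a polynomial-time test has errors tending to zero. If $\delta>\tau/2$, some adversary makes the two errors of every test sum to $1-o(1)$.*

*(b) Partial recovery. Let $\operatorname{err}(\hat\pi)=1-\operatorname{ov}(\hat\pi,\pi^*)^m$ be the fraction of misaligned edges. A polynomial-time estimator has $\mathbb E\operatorname{err}\le2\delta/\tau+\epsilon+o(1)$ under every $\delta$-corruption. Some $\delta$-corruption forces $\mathbb E\operatorname{err}\ge\min(1,\delta/\tau)-\epsilon-o(1)$ for every estimator.*

*(c) Exact recovery. If $\delta<\tau/(4m)$, a polynomial-time estimator equals $\pi^*$ with high probability under every slice-wise $\delta$-corruption. If $\delta>\tau$, some slice-wise $\delta$-corruption limits the success probability of every estimator to $1/2+o(1)$.*

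The proofs use Propositions 1–5, which are stated and proved afterwards.

*Proof of Theorem 1.* Put $\eta=\epsilon/8$, and take the level $d=\mathrm{poly}(1/\eta)$ from Proposition 4. Find a pseudo-expectation maximizing $\tilde{\mathbb E}\mathcal L$, so that $\tilde{\mathbb E}\mathcal L\ge\max_\pi\mathcal L$. Let $\nu$ be its rounding at accuracy $\eta$ from Proposition 3.

With high probability, $\|\mathcal A\|_F^2=(1+o(1))n^m$ and the event of Proposition 4 holds for $\mathcal A$. Neither event involves $\mathcal B$. On these events,

$$|\tilde{\mathbb E}\mathcal L-\mathbb E_\nu\mathcal L|\le\|\tilde{\mathbb E}\mathcal A^\pi-\mathbb E_\nu\mathcal A^\pi\|_F\,\|\mathcal B\|_F\le\frac\epsilon2\|\mathcal A\|_F\|\mathcal B\|_F .$$

Apply Markov's inequality to the nonnegative variable $\max\mathcal L-\mathcal L(\pi)$. It shows that a sample from $\nu$ meets the required bound with probability at least $1/2$. Output the best of $n$ independent samples. □

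*Proof of Theorem 2.* We may assume that $\theta^2>\epsilon$ and that some permutation qualifies. Put $\theta'=\theta-\epsilon/4$. Minimize $\|\tilde{\mathbb E}\Pi\|_F^2$ over the pseudo-expectations of level $d$ that satisfy

$$\tilde{\mathbb E}\mathcal L\ge\theta'\|\mathcal A\|_F\|\mathcal B\|_F ,$$

and output $P=\tilde{\mathbb E}\Pi$. This convex program is strictly feasible, since a qualifying permutation can be mixed with a little of the uniform law. Every qualifying permutation is feasible, so first-order optimality gives $\langle P,\Pi\rangle\ge\|P\|_F^2$.

By (F1), for each $\omega$ the numbers $\tilde{\mathbb E}\mathbb 1\{\pi\circ\omega=\omega'\}$ form a probability vector whose first marginal is row $\omega_1$ of $P$. Taking a marginal cannot decrease the sum of squares. Hence $\|\tilde{\mathbb E}\Pi^{\otimes m}\|_F^2\le n^{m-1}\|P\|_F^2$.

Choose $d$ from Proposition 4 with $\eta^2=\epsilon/4$. Then

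$$\theta'^2\|\mathcal A\|_F^2\le\|\tilde{\mathbb E}\mathcal A^\pi\|_F^2\le n^{m-1}\|P\|_F^2+\frac\epsilon4n^m ,$$

where the first inequality is Cauchy–Schwarz and the second follows from (8). Since $\theta'^2\ge\theta^2-\epsilon/2$, we get $\|P\|_F^2\ge(\theta^2-\epsilon)n$ for large $n$. □

*Proof of Theorem 3.* We first give the algorithms. Choose a finite disjoint union of rectangles $D\subset\mathbb R^2$ for which $\tau'=\mu_\rho(D)-\mu_0(D)$ is as close to $\tau$ as needed. Put $q=\mu_0(D)$ and

$$S(\pi)=n^{-m}\sum_\omega\mathbb 1_D(\mathcal A_{\pi\circ\omega},\mathcal B_\omega).$$

Let $\bar S$ be the same score computed from the corrupted tensors. Each algorithm starts by maximizing $\tilde{\mathbb E}\bar S$.

Fix a small $\eta>0$. By Proposition 5, at a large enough constant level, with high probability every pseudo-expectation satisfies

$$\big|\tilde{\mathbb E}S-q-\tau'\,\tilde{\mathbb E}\operatorname{ov}(\pi,\pi^*)^m\big|\le\eta .\tag{2}$$

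Under the null hypothesis, (2) holds with $0$ in place of $\tau'$.

Let $C_A$ and $C_B$ be the sets of changed entries. Let $\Delta_\omega(\pi)$ be the difference between the $\omega$-th indicators in $\bar S$ and $S$. Then

$$|\Delta_\omega(\pi)|\le\mathbb 1\{\pi\circ\omega\in C_A\}+\mathbb 1\{\omega\in C_B\}.\tag{3}$$

This inequality involves at most $m$ values of $\pi$, so it holds under $\tilde{\mathbb E}$ by (F1). Its right side sums over $\omega$ to $|C_A|+|C_B|$ for every $\pi$. Hence $|\tilde{\mathbb E}\bar S-\tilde{\mathbb E}S|\le\delta$ under a $\delta$-corruption.

*Part (a).* The optimal value is at most $q+\delta+\eta$ under the null. It is at least $q+\tau'-\delta-\eta$ under model (1). Take $\tau'>2\delta+2\eta$, and compare the value with $q+\tau'/2$.

*Part (b).* The maximizer has $\tilde{\mathbb E}S\ge S(\pi^*)-2\delta$. By (2),

$$\tilde{\mathbb E}\operatorname{ov}(\pi,\pi^*)^m\ge1-(2\delta+2\eta)/\tau' .$$

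Output a sample from the rounding at accuracy $\eta$. Since $\operatorname{ov}(\pi,\pi^*)^m=n^{-m}\langle\Pi^{\otimes m},(\Pi^*)^{\otimes m}\rangle$, rounding changes its mean by at most $\eta$. Taking $\tau'$ close to $\tau$ and $\eta$ small proves the upper bound.

*Part (c).* Take $\tau'>4m\delta$. For the analysis, relabel so that $\pi^*$ is the identity. Put $P=\tilde{\mathbb E}\Pi$ and $\gamma=1-\operatorname{tr}(P)/n$.

The difference $\Delta_\omega(\pi)-\Delta_\omega(\mathrm{id})$ vanishes when $\pi\circ\omega=\omega$. By (3), it is at most

$$\sum_{s=1}^m\mathbb 1\{\pi(\omega_s)\ne\omega_s\}\Big(\mathbb 1\{\pi\circ\omega\in C_A\}+\mathbb 1\{\omega\in C_A\}+2\cdot\mathbb 1\{\omega\in C_B\}\Big).$$

Sum over $\omega$, substituting $\omega'=\pi\circ\omega$ in the first term. The result is $\sum_iw_i(1-\Pi_{ii})$, with constants $0\le w_i\le4m\delta n^{m-1}$. By (F1) we also have $\tilde{\mathbb E}\operatorname{ov}(\pi,\mathrm{id})^m\le1-\gamma$. Hence (2) gives

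$$0\le\tilde{\mathbb E}\bar S-\bar S(\mathrm{id})\le-(\tau'-4m\delta)\gamma+2\eta .$$

So $\gamma$ can be made smaller than any constant by the choice of $\eta$.

The map $g(i)=\arg\max_aP_{ia}$ is wrong on at most $2\gamma n$ indices. Output

$$\hat\pi(i)=\arg\max_a\ n^{1-m}\sum_{I\in[n]^{m-1}}\mathbb 1_D\big(\bar{\mathcal A}_{(a,g\circ I)},\bar{\mathcal B}_{(i,I)}\big).$$

Replacing $g$ by the identity changes each score by at most $2(m-1)\gamma$. Removing the corruption then changes it by at most $2\delta$. The resulting score has mean $q+\tau'\mathbb 1\{a=i\}$.

This score depends on at most $2n^{m-1}$ independent pairs, each of which affects at most $2\,m!$ terms. By the bounded differences inequality, with high probability all $n^2$ scores are within $o(1)$ of their means. Since $4\delta<\tau'/2$, we get $\hat\pi=\pi^*$ once $4(m-1)\gamma<\tau'/2$.

*Lower bounds.* Suppose two laws on $\mathbb R^2$ have the same first marginal. Maximal coupling, conditional on the first coordinate, turns one law into the other. It changes only the second coordinate, with probability equal to the total variation distance.

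The adversary applies such couplings independently across classes, and does nothing if its budget would be exceeded. In each case below, the law of large numbers shows that the budget is exceeded with probability $o(1)$.

For (a), it turns every aligned pair into a sample from $(\mu_\rho+\mu_0)/2$. Under the null, it first draws its own uniform $\pi^*$. Each entry of $\mathcal B$ changes with probability $\tau/2$, and the two resulting laws agree.

For (b), we may assume $\delta>0$. Take $0<\beta<\min(1,\delta/\tau)$ and $F=\{1,\dots,\lceil(1-\beta)^{1/m}n\rceil\}$. The adversary turns $(\mathcal A_{\pi^*\circ\omega},\mathcal B_\omega)$ into a sample from $\mu_0$ for every $\omega\notin F^m$. Given the data and $\pi^*|_F$, the rest of $\pi^*$ is uniform. So any estimator has at most one correct value outside $F$ in expectation, and $\mathbb E\operatorname{err}\ge\beta-o(1)$.

For (c), it does the same for every $\omega$ containing the index $1$ or $2$. Each slice has a fraction at most $\tau+o(1)$ of changed entries. The posterior is then invariant under exchanging $\pi^*(1)$ and $\pi^*(2)$. □

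For the first proposition, call $X\in\mathbb R^{n\times n}$ *$\eta$-compressible* if $\|X\|\le1$ and setting at most $\eta^3n^2$ of its entries to zero leaves Frobenius norm at most $\eta\sqrt n$.

**Proposition 1** (Compressible matrices do not align random slices). *Let $\mathcal W$ be $\Gamma$-i.i.d. with centered entries in $[-1,1]$ of variance $\kappa$. For $I,I'\in[n]^{m-2}$, define the $n^2\times n^2$ matrix*

$$T_{ia,jb}=\tfrac12\Big(\mathcal W_{(i,j,I)}\mathcal W_{(a,b,I')}-\kappa\,\mathbb 1\{(i,j,I)\sim(a,b,I')\}\Big),$$

*and write $T(X,Y)=\sum T_{ia,jb}X_{ia}Y_{jb}$. There are constants $C_1\ge1$ and $\eta_0>0$ such that, for fixed $\eta\in(0,\eta_0]$, the following hold with high probability for all $I,I'$.*

*(i) $\|T\|\le C_1n$.*

*(ii) Every row or column $\Phi$ of $T$, viewed as an $n\times n$ matrix, satisfies $\|\Phi\odot X\|\le\|X\|$ for all $X$.*

*(iii) $|T(X,Y)|\le9C_1\eta n^2$ for all $\eta$-compressible $X,Y$.*

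*Proof of Proposition 1.* Let $G_{ij}=\mathcal W_{(i,j,I)}$ and $H_{ab}=\mathcal W_{(a,b,I')}$. Equivalent indices are equal as multisets. Thus each independent variable occurs at most twice in $G$ and at most twice in $H$. Also, in the relation $(i,j,I)\sim(a,b,I')$, any three of $i,j,a,b$ determine the fourth.

(i) Hoeffding's inequality and a net of the unit sphere give $\|G\|,\|H\|\le C\sqrt n$, except with probability $O(e^{-n})$. The indicator matrix has row and column sums at most $n$, so its norm is at most $n$. Hence $2\|T\|\le\|G\|\|H\|+n$.

(ii) Fix $(j,b)$. Entrywise multiplication by $(G_{ij}H_{ab})_{i,a}$ multiplies $X$ on both sides by diagonal contractions. Entrywise multiplication by the indicator keeps at most one entry in each row and each column of $X$. Neither operation increases the operator norm, and $\kappa\le1$. Rows of $T$ are treated in the same way.

(iii) Fix $X,Y$ with $\|X\|,\|Y\|\le1$. Then $2T(X,Y)$ is the centered version of $\operatorname{vec}(G)^\top(X\otimes Y)\operatorname{vec}(H)$. This is a quadratic form $w^\top Rw$ in the vector $w$ of independent entries of $\mathcal W$, with $\|R\|\le2$ and $\|R\|_F\le2n$.

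The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$\mathbb P\big(|w^\top Rw-\mathbb Ew^\top Rw|>t\big)\le2\exp\Big(-c\min\big\{t^2/\|R\|_F^2,\ t/\|R\|\big\}\Big).$$

So $\mathbb P(|T(X,Y)|>\eta n^2)\le2e^{-c\eta^2n^2}$.

Let $s=\lfloor\eta^3n^2\rfloor$. The matrices with at most $s$ nonzero entries and Frobenius norm at most $\sqrt n$ have an $\eta\sqrt n$-net, in Frobenius norm, of size at most

$$\binom{n^2}{s}(3/\eta)^s\le\exp\big(C\eta^3\log(1/\eta)\,n^2\big).$$

Every compressible matrix is within $2\eta\sqrt n$ of this net. Hence the compressible matrices have a $4\eta\sqrt n$-net, no larger in size, consisting of compressible matrices.

For small $\eta$, a union bound gives $|T(X,Y)|\le\eta n^2$ on all pairs from this net. By (i), passing to general compressible $X,Y$ adds at most $8C_1\eta n^2$. All failure probabilities are exponentially small, so we may take a union bound over $I,I'$. □

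**Proposition 2** (Edge disagreement under a pseudo-expectation). *Let $\mathcal W$ be $\Gamma$-i.i.d. with centered entries of variance $\kappa$ and fourth moment at most $3$. For each $\epsilon\in(0,1)$ there is $d=\mathrm{poly}(1/\epsilon)$ such that, with high probability, every pseudo-expectation of level at least $d$ satisfies*

$$\Big|\tilde{\mathbb E}\big[\langle\mathcal W,\mathcal W^\pi\rangle-\kappa(\operatorname{tr}\Pi)^m\big]\Big|\le\epsilon n^m .$$

*Proof of Proposition 2.* Steps 1–3 assume $|\mathcal W_\omega|\le1$ and work on the event of Proposition 1. Put $k=\lceil C_1^2\eta^{-5}\rceil$ and $d=3k+m+2$, with $\eta$ chosen below.

*Step 1: reduction to two slices.* If $\pi\circ\omega$ is a rearrangement of $\omega$ different from $\omega$, then $\pi(\omega_s)=\omega_t$ for some $s\ne t$. Therefore

$$0\le\mathbb 1\{\pi\circ\omega\sim\omega\}-\mathbb 1\{\pi\circ\omega=\omega\}\le\sum_{s\ne t}\mathbb 1\{\pi(\omega_s)=\omega_t\}.\tag{4}$$

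The right side sums over $\omega$ to exactly $m(m-1)n^{m-1}$. By (F1), we may replace $(\operatorname{tr}\Pi)^m$ by $\sum_\omega\mathbb 1\{\pi\circ\omega\sim\omega\}$ at a cost of $O(n^{m-1})$.

Write $\omega=(i,j,I)$. For each $I$, condition on $\pi\circ I=I'$ using (F2). With $T$ as in Proposition 1, put

$$M_{ij}=T_{i\pi(i),\,j\pi(j)}\in[-1,1],\qquad p=n^{-2}\sum_{i,j}M_{ij}.$$

It suffices to show that $|\tilde{\mathbb E}p|\le\epsilon/4$ for all $I,I'$ and all pseudo-expectations of level at least $3k+2$.

*Step 2: inserting weights determined by few vertices.* Define

$$c_j=\frac1n\sum_iM_{ij},\qquad r_i=\frac1n\sum_jM_{ij}c_j .$$

Then $p=\frac1n\sum_jc_j$ and $\frac1n\sum_jc_j^2=\frac1n\sum_ir_i$. Two applications of Cauchy–Schwarz give

$$(\tilde{\mathbb E}p)^4\le\Big(\frac1n\sum_i\tilde{\mathbb E}r_i\Big)^2\le\frac1n\sum_i\tilde{\mathbb E}r_i^2=n^{-2}\,\tilde{\mathbb E}\sum_{i,j}r_iM_{ij}c_j .\tag{5}$$

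Draw $3k$ independent uniform vertices $i_s,j_s,l_s$, $s\in[k]$, which we call seeds. Set

$$\Phi_{ia}=\frac1k\sum_sT_{ia,\,j_s\pi(j_s)}\,M_{l_sj_s},\qquad \Psi_{jb}=\frac1k\sum_sT_{i_s\pi(i_s),\,jb}.$$

For each fixed $\pi$, the variables $\Phi_{i\pi(i)}$ and $\Psi_{j\pi(j)}$ are independent, with means $r_i$ and $c_j$. So the right side of (5) equals

$$\mathbb E_{\rm seeds}\ \tilde{\mathbb E}\big[n^{-2}\,T(\Phi\odot\Pi,\Psi\odot\Pi)\big].\tag{6}$$

The expression in brackets is an average of functions bounded by $1$, each depending on at most $3k+2$ values of $\pi$. By (F1), seed tuples with a repeated vertex contribute at most $9k^2/n$.

*Step 3: the weights make orthogonal matrices compressible.* Fix distinct seeds and condition on their images. The matrices $\Phi$ and $\Psi$ are now constant. By (F4), the conditional pseudo-expectation in (6) is at most

$$Kn^{-2}\max_{O,O'\text{ orthogonal}}|T(\Phi\odot O,\Psi\odot O')| .$$

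The matrix $\Phi$ is an average of $k$ distinct columns of $T$, each multiplied by a number in $[-1,1]$. Parts (ii) and (i) of Proposition 1 therefore give

$$\|\Phi\odot O\|\le1,\qquad\|\Phi\|_F\le C_1n/\sqrt k .$$

At most $C_1^2n^2/(k\eta^2)\le\eta^3n^2$ entries of $\Phi$ exceed $\eta$ in absolute value. On the other entries, $\Phi\odot O$ has Frobenius norm at most $\eta\|O\|_F=\eta\sqrt n$. Thus $\Phi\odot O$ is $\eta$-compressible. The same argument with rows of $T$ applies to $\Psi\odot O'$.

Part (iii), together with (5) and (6), yields

$$(\tilde{\mathbb E}p)^4\le9KC_1\eta+9k^2/n .$$

Taking $\eta=c\epsilon^4$ proves the bounded case, with $d=O(\epsilon^{-20})$.

*Step 4: unbounded entries.* Write $\mathcal W=\mathcal W_0+\mathcal R$, where $\mathcal W_0$ is obtained by clipping the entries to $[-L,L]$, with $L\ge1$, and centering them. The entries of $\mathcal R$ have variance at most $3/L^2$. With high probability, $\|\mathcal W\|_F\le2n^{m/2}$ and $\|\mathcal R\|_F\le2n^{m/2}/L$.

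For every tensor $\mathcal X$, Cauchy–Schwarz gives $\|\tilde{\mathbb E}\mathcal X^\pi\|_F^2\le\tilde{\mathbb E}\|\mathcal X^\pi\|_F^2=\|\mathcal X\|_F^2$. Replacing $\mathcal W$ by $\mathcal W_0$ therefore changes $\tilde{\mathbb E}\langle\mathcal W,\mathcal W^\pi\rangle$ by $O(n^m/L)$. It changes $\kappa$ by $O(1/L)$, and $0\le\tilde{\mathbb E}(\operatorname{tr}\Pi)^m\le n^m$ by (F1).

Take $L=C/\epsilon$, and apply the bounded case to $\mathcal W_0/(2L)$ with accuracy $c\epsilon^3$. □

**Proposition 3** (Rounding). *Fix $\eta\in(0,1)$, and let $\tilde{\mathbb E}$ have level at least $C\eta^{-2}$. For large $n$, there is a distribution $\nu$ on permutations, which can be sampled in polynomial time from $\tilde{\mathbb E}$ alone, such that*

$$\|\tilde{\mathbb E}\Pi^{\otimes m}-\mathbb E_\nu\Pi^{\otimes m}\|_F\le\eta n^{m/2}.$$

*Proof of Proposition 3.* Put $k=\lceil(3m/\eta)^2\rceil$, and assume that the level is at least $k+m$.

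*Step 1: conditioning.* Draw independent uniform $i_1,\dots,i_{k+m}$, and draw their images from the joint law in (F1). The pairs $u_t=(i_t,\pi(i_t))$ are exchangeable. Let $p_t^{(r)}$ be the conditional law of $(u_{t+1},\dots,u_{t+r})$ given $u_1,\dots,u_t$.

Its entries are at most $n^{-r}$, so $\|p_t^{(r)}\|_F^2\le n^{-r}$. By exchangeability it is a martingale in $t$, with mean $n^{-r}\tilde{\mathbb E}\Pi^{\otimes r}$. For $t<k$ and $1\le r<m$,

$$\begin{aligned}\big\|p_t^{(r+1)}-p_t^{(1)}\otimes p_t^{(r)}\big\|_F^2&=\sum_up_t^{(1)}(u)^2\,\big\|p_{t+1}^{(r)}|_{u_{t+1}=u}-p_t^{(r)}\big\|_F^2\\&\le\frac1n\,\mathbb E\Big[\big\|p_{t+1}^{(r)}-p_t^{(r)}\big\|_F^2\ \Big|\ u_1,\dots,u_t\Big].\end{aligned}$$

Martingale increments are orthogonal, so the expectations of the left side sum over $t<k$ to at most $n^{-r-1}$.

Choose $t$ uniformly from $\{0,\dots,k-1\}$, and put $P=np_t^{(1)}$. This matrix is a conditional pseudo-expectation of $\Pi$, so it is doubly stochastic. Telescoping over $r$ and using $\|p_t^{(1)}\|_F\le n^{-1/2}$, we obtain

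$$\|\tilde{\mathbb E}\Pi^{\otimes m}-\mathbb EP^{\otimes m}\|_F\le(m-1)n^{m/2}/\sqrt k .$$

*Step 2: sampling.* Draw $\Pi_1,\dots,\Pi_k$ independently from a Birkhoff decomposition of $P$, and let $P_1$ be their average. Then $\mathbb E\|P_1-P\|_F\le\sqrt{n/k}$. For matrices of Frobenius norm at most $\sqrt n$,

$$\|X^{\otimes m}-Y^{\otimes m}\|_F\le mn^{(m-1)/2}\|X-Y\|_F .\tag{7}$$

So replacing $P$ by $P_1$ costs at most $mn^{m/2}/\sqrt k$.

*Step 3: merging.* We construct permutations $\sigma_s$ with matrices $\Sigma_s$, starting from $\sigma_1=\pi_1$. Put

$$P_s=(s\Sigma_s+\Pi_{s+1}+\dots+\Pi_k)/k .$$

Given $\sigma_s$, cut each cycle of $\sigma_s^{-1}\pi_{s+1}$ that is longer than $\ell=\lceil\sqrt n\rceil$ into as few arcs of length at most $\ell$ as possible. Close each arc into a cycle. This changes $\pi_{s+1}$ at no more than $2\sqrt n$ points, giving a permutation $\pi'$. Replacing $\pi_{s+1}$ by $\pi'$ turns $P_s$ into a matrix $P_s'$ with $\|P_s'-P_s\|_F\le2n^{1/4}$.

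Each cycle $Z$ of $\sigma_s^{-1}\pi'$ satisfies $\sigma_s(Z)=\pi'(Z)$. Independently on each $Z$, let $\sigma_{s+1}$ equal $\pi'$ with probability $1/(s+1)$, and $\sigma_s$ otherwise. Then $\sigma_{s+1}$ is a permutation.

Conditionally on the past, $P_{s+1}=P_s'+\xi$ with $\xi=\sum_Z\xi_Z$. The $\xi_Z$ are independent, centered and supported on disjoint rows, and $\|\xi_Z\|_F^2\le2|Z|$. For an independent copy $\xi'$ and $2\le r\le m$,

$$\|\mathbb E\xi^{\otimes r}\|_F^2=\mathbb E\langle\xi,\xi'\rangle^r\le(2n)^{r-2}\sum_Z4|Z|^2=O(n^{r-1/2}).$$

Expanding $(P_s'+\xi)^{\otimes m}$ and using (7) gives $\|\mathbb EP_{s+1}^{\otimes m}-P_s^{\otimes m}\|_F=O(n^{m/2-1/4})$.

Let $\nu$ be the law of $\sigma_k$, whose matrix is $P_k$. The total error is at most $\big(2m/\sqrt k+O(kn^{-1/4})\big)n^{m/2}\le\eta n^{m/2}$. □

**Proposition 4** (Near isometry on the relaxation). *Let $\mathcal W$ be as in Proposition 2, and fix $\eta\in(0,1)$. There is $d=\mathrm{poly}(1/\eta)$ such that, with high probability, all pseudo-expectations of level at least $d$ satisfy*

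$$\Big|\langle\tilde{\mathbb E}_1\mathcal W^\pi,\tilde{\mathbb E}_2\mathcal W^\pi\rangle-\kappa\langle\tilde{\mathbb E}_1\Pi^{\otimes m},\tilde{\mathbb E}_2\Pi^{\otimes m}\rangle\Big|\le\eta^2n^m .\tag{8}$$

*On the same event, every such $\tilde{\mathbb E}$ and its rounding $\nu$ at accuracy $\eta$ satisfy*

$$\|\tilde{\mathbb E}\mathcal W^\pi-\mathbb E_\nu\mathcal W^\pi\|_F\le3\eta n^{m/2}.\tag{9}$$

*Proof of Proposition 4.* For $\pi=\pi_2\pi_1^{-1}$, we have

$$\langle\mathcal W^{\pi_1},\mathcal W^{\pi_2}\rangle=\langle\mathcal W,\mathcal W^\pi\rangle,\qquad\langle\Pi_1^{\otimes m},\Pi_2^{\otimes m}\rangle=(\operatorname{tr}\Pi)^m .$$

So (8) is Proposition 2 at accuracy $\eta^2$, applied to the composition in (F3).

For (9), expand the squared norm and apply (8) to its four terms. By Proposition 3 and $\kappa\le\sqrt3$, the result is at most $(\kappa+4)\eta^2n^m\le9\eta^2n^m$. □

**Proposition 5** (Score under a pseudo-expectation). *Consider model (1) with $\rho\in[0,1)$. Fix $\eta>0$ and a finite disjoint union of rectangles $D$, and put $q=\mu_0(D)$ and $\tau'=\mu_\rho(D)-q$. With high probability, (2) holds for every pseudo-expectation of a sufficiently large constant level.*

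*Proof of Proposition 5.* Condition on $\pi^*$. For a fixed permutation $\pi$, inequality (4) gives

$$\mathbb ES(\pi)=q+\tau'\operatorname{ov}(\pi,\pi^*)^m+O(1/n).$$

Each independent pair changes $S(\pi)$ by at most $2\,m!/n^m$. By the bounded differences inequality, a deviation of $\eta/4$ from the mean has probability at most $2e^{-c\eta^2n^m}$. A union bound over the $n!$ permutations proves (2), with error $\eta/2$, for all true distributions.

Write $\mathbb 1_D(a,b)=\sum_{x=1}^rf_x(a)g_x(b)$, where $f_x$ and $g_x$ are indicators of intervals. Applying these functions entrywise,

$$S(\pi)=n^{-m}\sum_{x=1}^r\langle f_x(\mathcal A)^\pi,g_x(\mathcal B)\rangle .$$

Constant tensors are invariant under permutations, so (9) applies to each $f_x(\mathcal A)$ after centering. The rounding $\nu$ depends only on $\tilde{\mathbb E}$, so the same $\nu$ serves every $x$.

At rounding accuracy $\eta'$, we get $|\tilde{\mathbb E}S-\mathbb E_\nu S|\le3r\eta'$. The two means of $\operatorname{ov}(\pi,\pi^*)^m$ differ by at most $\eta'$. Taking $\eta'=\eta/(6r+2)$ completes the proof. □

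## 3 Q&A

1. **How do these results compare with earlier work?**

   For $m=2$ and independent Gaussian noise, Ding and Li (2022) recover $\pi^*$ in polynomial time at every constant correlation. The closest robust result is that of Li (2025). It allows an arbitrary perturbation of an $\alpha n\times\alpha n$ principal submatrix, with $\alpha=o(\log^{-20}n)$. Such a perturbation is a slice-wise $\alpha$-corruption. Theorem 3(c) therefore allows every constant $\alpha<\tau/8$, and it does not require the changes to lie in a submatrix.

   Arora et al. (2002) give an additive approximation scheme for dense assignment problems with bounded entries, in quasi-polynomial time. Theorem 1 takes polynomial time when one tensor is random, and it places no condition on the other.

   Ameen and Hajek (2024) study the information-theoretic limits of matching with corrupted nodes. Chizewer et al. (2026) study random tensors under orthogonal and unitary actions.

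2. **Which ideas come from elsewhere?**

   - Proposition 2 is modeled on Proposition 2 of Hu (2022), which concerns true permutations. O'Donnell et al. (2014) prove a related robust asymmetry property for random graphs.
   - Fixing a constant number of vertices to improve a spectral bound goes back to Alon et al. (1998).
   - Nets of compressible vectors are used as in Rudelson and Vershynin (2008).
   - Proposition 3 combines conditioning (Barak et al., 2011) with the merging of matchings (Arora et al., 2002; Chekuri et al., 2011).
   - Minimizing a norm to cover all solutions comes from list-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020).

   The new ingredient is in Steps 2 and 3 of Proposition 2. A constant number of seeds forces the matrices produced by the Grothendieck inequality to be compressible. There are then few enough of them for a union bound.

3. **Does the symmetry of the observations matter?**

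   It does not matter for these theorems, whose statements are the same for every $\Gamma$. Hu (2022) points to the difficulty of counting edges that a permutation rearranges without changing their vertex set. By (4), there are at most $m(m-1)n^{m-1}$ of them, also under a pseudo-expectation. This is negligible at constant correlation.

4. **Can the assumptions or the guarantees be improved?**

   Some assumption on $\mathcal A$ appears necessary. For $m=2$, a version of Theorem 1 for arbitrary $\mathcal A$ would solve robust graph isomorphism. That problem is hard under Feige's random 3XOR hypothesis (O'Donnell et al., 2014).

   The value $\theta^2$ in Theorem 2 is optimal as $\theta$ increases to $r^{-1/2}$, for each integer $r\ge1$. To see this, take $r$ permutations that pairwise disagree everywhere, and put $\mathcal B=\sum_s\mathcal A^{\pi_s}$. By (8), with high probability all of them qualify for any fixed $\theta<r^{-1/2}$. But every doubly stochastic $P$ has $\sum_s\langle P,\Pi_s\rangle\le n$.

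   The threshold in Theorem 3(a) is sharp. Parts (b) and (c) leave factors of $2$ and $4m$ between the upper and lower bounds.

   The exponents in the running times are large, so the algorithms are not practical. Nothing here covers vanishing correlation, where Ding et al. (2023) give low-degree evidence of hardness for graphs.
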